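# Kernel Estimators and Their Linear Spline Equivalents: a Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Härdle and Nussbaum (1994) attached to a symmetric kernel $K$ a piecewise linear spline smoother on the design $x_i=(i-1/2)/n$. Under Sobolev conditions on $K$, they showed that its rescaled weights converge to $K$ in the interior of the interval as $h\to0$ and $nh\to\infty$. We give a short, self-contained proof of their theorem, based on one integration by parts against the sawtooth series. The Sobolev conditions are relaxed to absolute continuity of $K$ with $K'$ integrable, and the same argument describes the weights up to the boundary.

*Keywords:* Equivalent kernel, linear spline, Demmler-Reinsch basis, equidistant design, sawtooth series.

## 1. Introduction

A linear smoother in the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

is described by the weights it gives to the observations. A kernel estimator displays its weights, whereas those of a spline estimator have to be extracted from an eigenfunction expansion. Silverman (1984) found that the weights of the cubic smoothing spline are asymptotically those of one particular kernel. Härdle and Nussbaum (1994) started from the other end. They prescribed a kernel $K$ and used its Fourier transform to damp the coefficients in the spline basis of Demmler and Reinsch (1975). For linear splines and equidistant design, they proved that the resulting smoother has effective kernel $K$.

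Their proof passes through a continuous smoothing problem. The weights of that problem form an infinite series, which is controlled by a Sobolev imbedding. One part of the series is treated as a Riemann sum, and the other by truncation and approximation with step functions. A further truncation and an approximation of eigenfunctions lead back to the spline.

We work with the finite sum that defines the estimator. One integration by parts turns it into an integral of $K'$ against partial sums of the sawtooth series. These approximate a unit jump, and integrating $K'$ against a unit jump returns $K$. A single estimate then covers both parts of the weight function. No decay or smoothness of the Fourier transform has to be established, and Fourier inversion, Plancherel's theorem and Poisson summation are not used.

The ingredients are classical, and only their use for this theorem is claimed as new. Integration by parts against the sawtooth is a known route to the convergence test of Dirichlet and Jordan (1881). See Montgomery and Vaughan (2007, Appendix D), where a sharper form of our Lemma 3.1 can also be found. The cosine form of the spline basis, and the splitting of the weights into a direct and a reflected part, appear in Härdle and Nussbaum (1994). We verify the former by the usual eigenvector argument for the discrete cosine transform; see Strang (1999). All of these facts are proved below.

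Related work, such as Messer (1991) and Messer and Goldstein (1993), concerns penalized least squares splines rather than a general filter. The same is true of Schwarz and Krivobokova (2016), who combine an explicit periodic Demmler-Reinsch basis with Poisson summation. We know of no earlier proof of the Härdle-Nussbaum theorem besides the original one.

## 2. The spline weights

Integrals without limits are taken over $\mathbb R$. We assume that the real function $K$ satisfies

$$K \text{ is even and absolutely continuous},\qquad K,K'\in L_1,\qquad \int K=1. \tag{2.1}$$

Since $K'\in L_1$, the function $K$ has limits at $\pm\infty$, and these vanish because $K\in L_1$. In particular $K$ is uniformly continuous.

Härdle and Nussbaum assume that $K$ is even and integrable, with $\int K=1$, and that

$$K\in W_2^1(\mathbb R),\qquad \int(1+s^2)K'(s)^2\,ds<\infty. \tag{2.2}$$

Such a kernel, taken as usual in its continuous version, satisfies (2.1). Indeed, the Cauchy-Schwarz inequality gives $(\int|K'|)^2\le\pi\int(1+s^2)K'(s)^2\,ds$.

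Let $x_i=(i-1/2)/n$ and $\langle f,g\rangle_n=n^{-1}\sum_{i=1}^n f(x_i)g(x_i)$. Let $\mathcal S_n$ be the space of continuous functions on $[0,1]$ that are linear between consecutive $x_i$ and constant on $[0,x_1]$ and on $[x_n,1]$. Its Demmler-Reinsch basis $\psi_{1n},\dots,\psi_{nn}$ is defined by

$$\langle\psi_{in},\psi_{jn}\rangle_n=\delta_{ij},\qquad \int_0^1\psi_{in}'\psi_{jn}'=\gamma_{jn}\delta_{ij},\qquad \gamma_{1n}\le\dots\le\gamma_{nn}.$$

The filter is the Fourier transform $\varphi(x)=\int K(s)\cos(2\pi xs)\,ds$. The spline estimator is $n^{-1}\sum_k H_{hn}(x,x_k)Y_k$, with weights

$$H_{hn}(x,x_k)=\sum_{j=1}^n\varphi((j-1)h/2)\,\psi_{jn}(x)\psi_{jn}(x_k). \tag{2.3}$$

Throughout, the bandwidth $h$ ranges over $[\underline h_n,\overline h_n]$, where

$$0<\underline h_n\le\overline h_n,\qquad \overline h_n\to0,\qquad n\underline h_n\to\infty. \tag{2.4}$$

We shall see in Section 4 that, at the knots, $hH_{hn}$ is a sum of two values of the even, 2-periodic function

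$$G(u)=G_{hn}(u)=\frac h2+h\sum_{j=1}^{n-1}\varphi(jh/2)\cos(\pi ju). \tag{2.5}$$

We therefore study $G$ first.

## 3. The periodic smoothing problem

Consider the partial sums of the sawtooth series,

$$T_n(v)=\sum_{j=1}^{n-1}\frac{\sin(\pi jv)}{\pi j}.$$

**Lemma 3.1.** *We have $|T_n|\le4$ on $\mathbb R$, and*

$$\Big|T_n(v)+\frac v2-\frac12\operatorname{sgn}v\Big|\le\frac{3}{n|v|}\qquad\text{for }0<|v|\le\frac32. \tag{3.1}$$

**Proof.** As $T_n$ is odd, we may take $v>0$. Put $N=(n-1/2)\pi\ge n$ and $a(w)=1/(2\sin(\pi w/2))$. Summing the cosines gives $T_n'(w)+1/2=a(w)\sin(Nw)$ on $(0,2)$. Since $T_n(1)=0$ and $\cos N=0$,

$$T_n(v)+\frac v2-\frac12=\int_1^v a(w)\sin(Nw)\,dw=-\frac{a(v)\cos(Nv)}N+\frac1N\int_1^v a'(w)\cos(Nw)\,dw.$$

The function $a$ is positive and increases as $w$ moves from $1$ to $v$. Hence the right side is at most $2a(v)/N$ in modulus. By concavity $\sin(\pi v/2)\ge v/3$ on $[0,3/2]$, and (3.1) follows.

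By periodicity it remains to bound $T_n$ on $[0,1]$. For $v\le1/n$ we have $|T_n(v)|\le nv\le1$. For $1/n\le v\le1$, (3.1) gives $|T_n(v)|\le3+1/2$. ∎

**Lemma 3.2.** *Under (2.1) and (2.4),*

$$G(u)-K(u/h)\to0\qquad\text{as }n\to\infty,$$

*uniformly over $|u|\le1$ and $h\in[\underline h_n,\overline h_n]$.*

**Proof.** Since $K$ is even, $\varphi(jh/2)\cos(\pi ju)=\int K(s)\cos(\pi j(u-hs))\,ds$. Insert this in (2.5) and integrate by parts. As $K(\pm\infty)=0$, we get

$$G(u)=\frac h2+\int K'(s)\,T_n(u-hs)\,ds.$$

Also $\int_{-\infty}^{u/h}K'=K(u/h)=-\int_{u/h}^\infty K'$ and $\int K'=0$, so that

$$K(u/h)=\int K'(s)\Big\{\frac12\operatorname{sgn}(u-hs)-\frac u2\Big\}\,ds.$$

Subtracting, and writing $v=u-hs$, we obtain

$$G(u)-K(u/h)=\frac h2+\int K'(s)E(s)\,ds,\qquad E(s)=T_n(v)+\frac u2-\frac12\operatorname{sgn}v. \tag{3.2}$$

We have $u/2=v/2+hs/2$, and $|v|\le3/2$ when $h|s|\le1/2$. Lemma 3.1 therefore gives

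$$|E(s)|\le5\ \text{ for all }s,\qquad |E(s)|\le\frac3{nh\,|s-u/h|}+\frac{h|s|}2\ \text{ if }h|s|\le\frac12,\ s\ne\frac uh. \tag{3.3}$$

Let $h\le1/4$. Use the first bound on the set

$$B=\{s:|s|>h^{-1/2}\}\cup\{s:|s-u/h|\le(nh)^{-1/2}\}$$

and the second on its complement. This yields

$$|G(u)-K(u/h)|\le\frac h2+\Big(\frac3{\sqrt{nh}}+\frac{\sqrt h}2\Big)\int|K'|+5\int_B|K'|.$$

The set $B$ consists of two receding tails and an interval whose length tends to zero. Since $K'\in L_1$, the right side tends to zero uniformly in $u$ and $h$. ∎

## 4. The spline basis

**Lemma 4.1.** *Up to signs, $\psi_{1n}=1$ and $\psi_{j+1,n}(x_i)=\sqrt2\cos(\pi jx_i)$ for $1\le j\le n-1$.*

**Proof.** Identify $f\in\mathcal S_n$ with its values $f_i=f(x_i)$, and set $f_0=f_1$, $f_{n+1}=f_n$. Summation by parts gives

$$\int_0^1f'g'=n\sum_{i=1}^{n-1}(f_{i+1}-f_i)(g_{i+1}-g_i)=\langle Af,g\rangle_n,\qquad (Af)_i=n^2(2f_i-f_{i-1}-f_{i+1}).$$

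Thus the $\psi_{jn}$ are the normalized eigenvectors of the symmetric operator $A$, in increasing order of eigenvalues.

For $0\le j\le n-1$, the nonzero sequence $f_i=\cos(\pi j(i-1/2)/n)$ satisfies $f_0=f_1$, $f_{n+1}=f_n$ and $f_{i-1}+f_{i+1}=2\cos(\pi j/n)f_i$. It is therefore an eigenvector with eigenvalue $2n^2(1-\cos(\pi j/n))$. These $n$ eigenvalues increase strictly with $j$, so we have found all the eigenvectors, in the right order. Finally, for $1\le j\le n-1$ the geometric sum $\sum_{i=1}^n\exp(2\pi\mathbf ijx_i)$ vanishes, whence $\langle f,f\rangle_n=1/2$. ∎

The signs cancel in (2.3). Since $2\cos\alpha\cos\beta=\cos(\alpha-\beta)+\cos(\alpha+\beta)$, the lemma gives

$$hH_{hn}(x_l,x_k)=G(x_l-x_k)+G(x_l+x_k). \tag{4.1}$$

We can now prove the result. Its first assertion contains the theorem of Härdle and Nussbaum.

**Theorem.** *Let $x_i=(i-1/2)/n$, and let $K$ satisfy (2.1). Let $H_{hn}$ be the weight function (2.3) of the piecewise linear spline estimator, and assume (2.4). Then for all $\delta>0$ and $C>0$,*

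$$h\,H_{hn}(x_k+th,x_k)\to K(t),\qquad n\to\infty, \tag{4.2}$$

*uniformly over $x_k\in(\delta,1-\delta)$, $h\in[\underline h_n,\overline h_n]$ and $|t|\le C$. Moreover, with $b(x,y)=\min(x+y,\,2-x-y)$,*

$$h\,H_{hn}(x,x_k)=K\Big(\frac{x-x_k}h\Big)+K\Big(\frac{b(x,x_k)}h\Big)+o(1), \tag{4.3}$$

*uniformly over all $x\in[0,1]$, $1\le k\le n$ and $h\in[\underline h_n,\overline h_n]$.*

**Proof.** As $G$ is even and 2-periodic, $G(x_l+x_k)=G(b(x_l,x_k))$. Both $x_l-x_k$ and $b(x_l,x_k)$ lie in $[-1,1]$. Hence (4.1) and Lemma 3.2 prove (4.3) when $x$ is a knot.

For any other $x$, the value $H_{hn}(x,x_k)$ is a convex combination of values at knots within distance $1/n$ of $x$. Replacing $x$ by such a knot moves each argument of $K$ in (4.3) by at most $1/(n\underline h_n)\to0$. Since $K$ is uniformly continuous, (4.3) holds for all $x$.

Now let $x_k\in(\delta,1-\delta)$ and $x=x_k+th$, which lies in $[0,1]$ as soon as $C\overline h_n\le\delta$. Then $b(x,x_k)/h\ge\delta/\overline h_n\to\infty$, so the second term in (4.3) tends to zero uniformly. The first term is $K(t)$. ∎

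## 5. Remarks

Condition (2.1) is strictly weaker than the original assumptions. For example, it admits $K(s)=\frac32(1-|s|^{1/2})_+$, whose derivative is not square integrable. Formula (4.3) also shows why (4.2) is restricted to the interior: near an endpoint the weights acquire a mirror image of the kernel.

If (2.2) does hold, the proof gives a rate. The bounds (3.3) combine to

$$|E(s)|\le\min\Big\{5,\frac3{nh\,|s-u/h|}\Big\}+\min\{5,\,10h|s|\}.$$

The first term has squared $L_2$ norm $60/(nh)$. The second, divided by $|s|$, has squared $L_2$ norm $200h$. By (3.2) and the Cauchy-Schwarz inequality, the error in Lemma 3.2 is thus $O((nh)^{-1/2}+h^{1/2})$. The same inequality gives $|K(s)-K(s')|=O(|s-s'|^{1/2})$ and $K(s)=O(|s|^{-1/2})$. So this rate carries over to (4.3) and, for fixed $\delta$, to (4.2).

Härdle and Nussbaum conjectured that their theorem extends to splines of higher degree and to nonuniform designs. Our proof depends on the exact cosine form of the basis, and we make no claim about those cases.
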